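\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gF}{\mathcal F}
\newcommand{\go}{\mathit{go}}
\newcommand{\wait}{\mathit{wait}}

\title{On the Convergence of Monte Carlo Exploring Starts\\ in Feed-Forward MDPs: A Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Exploring Starts (MCES) learns action values by averaging the returns of episodes played greedily. The main theorem of \citet{wang} asserts that it converges almost surely in every Optimal Policy Feed-Forward (OPFF) MDP, that is, whenever optimal play cannot return to a state. Their argument combines an induction over states with three separate uses of the law of large numbers. We give a simpler proof. Every return equals the optimal value, plus noise, minus a loss caused by later mistakes. One use of the strong law removes the noise. It then takes a few lines to see that there cannot be a last state at which mistakes persist. The proof allows ties, random rewards, adaptive starts and any discount factor. The statement itself needs one correction: Wang et al.\ discard long episodes, and we show that with this rule the theorem is false. We prove it for the original algorithm whenever its episodes terminate, and for all OPFF MDPs when long episodes are penalized instead of discarded.
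\end{abstract}

\section{Introduction}

In a finite discounted MDP, Q-learning with suitable step sizes converges as long as no state-action pair is neglected \citep{tsitsiklis94}. Monte Carlo control is more delicate. Its basic form is the MCES algorithm of \citet{sutton}: start an episode from some pair, continue greedily, and estimate the value of each visited pair by the mean of its observed returns. Algorithms of this type can fail to converge \citep[Example 5.12]{ndp}, so the known guarantees restrict either the updates or the MDP.

\citet{wang} restrict the MDP. Their main result, Theorem 2, asserts almost sure convergence in OPFF MDPs, with updates along the whole episode and with no condition on the relative frequencies of the starts. Theirs is the simplest proof we know of. It calls on the law of large numbers at three points:
\begin{itemize}
\item At each step of a backward induction, a conditional strong law is applied from the random time at which the policy settles on the later states.
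\item To bound the other actions, the returns are sorted by the policy that generated them, and the strong law is applied to each class.
\item After the induction, a further pass from another random time gives the values of the suboptimal actions.
\end{itemize}
These random times depend on the future of the run. Conditioning on them can change the law of the later returns, so the first and third steps need more justification than they receive.

In this paper we replace all three steps by one. We write each return as
\[
\text{return}=\text{optimal value}+\text{luck}-\text{loss}.
\]
The luck averages to zero however the policy changes. The loss is nonnegative, and it vanishes if no later action is suboptimal. What remains is a deterministic argument about a single run. It involves no conditioning on a settling time, no sorting by policy and no value function of a suboptimal policy. The only limit theorem used is the strong law for uncorrelated variables, whose short proof we include.

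One point in the statement has to be corrected. To cope with policies that loop, Algorithm 2 of \citet{wang} discards every episode that reaches a time limit. This biases the returns that are kept, and \emph{their Theorem 2 is false for that algorithm as printed}. Appendix~\ref{app:counter} gives a three-state OPFF MDP in which no time limit, however large, works. Our Theorem~\ref{thm:main} proves the full conclusion in every OPFF MDP when such episodes are penalized instead. It also covers the original algorithm, with no time limit, whenever all policies terminate. For the printed algorithm, Theorem~\ref{thm:discard} identifies the runs that converge and gives three settings in which almost every run does.

\section{Related Work}

One line of work keeps the MDP general and updates only the first pair of each episode. \citet{tsitsiklis02} proves convergence in the discounted case with uniform starts, and \citet{chen} and \citet{liu} treat the undiscounted case. \citet{oliviers} show that it suffices to equalize the update rates within each state. They also give mean-field and numerical evidence that first-visit MCES can fail in a cyclic MDP.

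A second line of work updates along the whole episode. \citet{delattre} prove convergence in every finite MDP with discount factor below $1/2$. \citet{lubars} analyze a model-based variant when all policies share one transition graph whose transient part is acyclic. They handle future-dependent times by restarting an auxiliary process at every deterministic time, as in the 2020 errata to \citet{tsitsiklis02}. \citet{dong} carry the induction of \citet{wang} over to UCB exploration.

The closest work is that of \citet{wang}. We take from it the OPFF condition and the comparison, in the order of the graph, between the limit for an optimal action and the upper limits for the others. Penalizing a stopped episode is a device from their experiments (their Appendix D), which they do not analyze. The return identity, and the word ``luck'', come from \citet{pan}; its expectation is the performance difference lemma of \citet{kakade}. Removing the noise before arguing pathwise is familiar from stochastic approximation \citep{tsitsiklis94,delattre}. Our contributions are the short proof obtained by combining these ideas, and the correction of the statement.

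\section{MDP Formulation}

Let $\gS$ be a finite set of states, including a terminal state $\tilde s$, and let $\gA$ be a finite set of actions. A \emph{pair} is an element of $(\gS\setminus\{\tilde s\})\times\gA$. Playing $(S_t,A_t)=(s,a)$ produces a reward $R_t$ and a state $S_{t+1}$ whose joint law, given the past, depends only on $(s,a)$. The reward has mean $r(s,a)$ and finite variance, and the next state has law $p(\cdot|s,a)$. A policy assigns an action to each nonterminal state. It \emph{terminates} if it reaches $\tilde s$ with probability one (w.p.1) from every state.

\subsection{Optimal Values}

Rewards are summed until $\tilde s$ is reached, with discount factor $0<\gamma\le1$. Like \citet{wang}, we work in the setting where an optimal policy exists and has finite values. All we use about these values is $v^*(\tilde s)=0$ and the Bellman equations
\begin{equation}\label{eq:bellman}
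q^*(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)\,v^*(s'),\qquad v^*(s)=\max_a q^*(s,a).
\end{equation}
An action $a$ is \emph{optimal} at $s$ if $q^*(s,a)=v^*(s)$. Otherwise it is a \emph{mistake}.

\subsection{Classes of MDPs}

The \emph{optimal graph} has an edge $s\to s'$ whenever $p(s'|s,a)>0$ for an action $a$ that is optimal at $s$. The MDP is \textbf{OPFF} if this graph has no cycle. In that case a policy without mistakes terminates, and iterating (\ref{eq:bellman}) shows that it is optimal. The \emph{descendants} of $s$ are the states reached from $s$ by nonempty paths in the optimal graph.

The MDP is \textbf{Stochastic Feed-Forward (SFF)} if the graph stays acyclic when the edges of all actions are included. It is \textbf{deterministic} if each pair determines the reward and the next state.

\section{Monte Carlo with Exploring Starts}

Algorithm~\ref{alg:mces} is first-visit MCES with a parameter $M$. A time $t<T$ is a \emph{first visit} if $(S_t,A_t)$ has not occurred earlier in the episode. The starts may depend on the history in any way, provided that w.p.1 each pair is chosen infinitely often. We allow two choices of $M$ throughout.
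\begin{itemize}
\item $M=\infty$, if all policies terminate. No episode is cut, and this is the algorithm of \citet{sutton}.
\item Any integer $M\ge|\gS|$, in any MDP. An episode is cut when it has stopped finding new pairs. As in \citet{wang}, the designer needs only a bound on the number of states. Every episode that their algorithm keeps is processed in the same way here.
\end{itemize}

\begin{algorithm}[ht]
\caption{First-visit MCES}\label{alg:mces}
\begin{algorithmic}[1]
\STATE Take any policy $\pi$, any values $Q(s,a)\in[-\infty,\infty)$, and an empty list for each pair.
\FOR{$u=1,2,\dots$}
\STATE Play a starting pair $(S_0,A_0)$ and follow $\pi$ afterwards.
\STATE Stop at the first time $T$ such that $S_T=\tilde s$ or the latest first visit was at time $T-M$.
\STATE Set $G_T=0$ if $S_T=\tilde s$. Otherwise the episode is \emph{cut}; set $G_T=-u$.
\STATE Set $G_t=R_t+\gamma G_{t+1}$ for $t=T-1,\dots,0$.
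\FOR{each first visit $t$}
\STATE Add $G_t$ to the list of $(S_t,A_t)$, and set $Q(S_t,A_t)$ to the mean of that list.
\STATE Set $\pi(S_t)$ to a maximizer of $Q(S_t,\cdot)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $Q_u$ and $\pi_u$ for the estimates after episode $u$. At any point of an episode, the expected number of remaining steps is at most a constant $C$. For finite $M$ take $C=M|\gS||\gA|$. For $M=\infty$ take the largest mean absorption time over the finitely many policies and starting pairs.

We now decompose the returns. For $j<T$ put
\[
\varepsilon_j=R_j+\gamma v^*(S_{j+1})-q^*(S_j,A_j),\qquad
\Delta_j=v^*(S_j)-q^*(S_j,A_j)\ge0,
\]
and put $\Delta_T=v^*(S_T)-G_T$. Iterating $G_t-q^*(S_t,A_t)=\varepsilon_t+\gamma\,(G_{t+1}-v^*(S_{t+1}))$ gives
\begin{equation}\label{eq:split}
G_t=q^*(S_t,A_t)+\underbrace{\sum_{j=t}^{T-1}\gamma^{j-t}\varepsilon_j}_{\text{luck}}
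-\underbrace{\sum_{j=t+1}^{T}\gamma^{j-t}\Delta_j}_{\text{loss}} .
\end{equation}
Let $W_u(s,a)$ and $L_u(s,a)$ be the mean luck and the mean loss over the list of $(s,a)$ after episode $u$. Once that list is nonempty,
\begin{equation}\label{eq:mean}
Q_u(s,a)=q^*(s,a)+W_u(s,a)-L_u(s,a).
\end{equation}

The luck is handled by Rajchman's strong law \citep[Theorem 5.1.2]{chung}, proved in Appendix~\ref{app:slln}.

\begin{lemma}\label{lem:slln}
If $\sup_n E[X_n^2]<\infty$ and $E[X_mX_n]=0$ for all $m\ne n$, then $(X_1+\dots+X_n)/n\to0$ w.p.1.
\end{lemma}

\begin{lemma}\label{lem:luck}
For every pair $(s,a)$, we have $W_u(s,a)\to0$ w.p.1.
\end{lemma}

\begin{proof}
Number the steps of all episodes consecutively by $k$, and let $\gF_k$ be the history up to and including the choice of the $k$th action. By (\ref{eq:bellman}), $E[\varepsilon_k|\gF_k]=0$. Also $E[\varepsilon_k^2|\gF_k]\le\sigma^2$ for a constant $\sigma$.

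The list of $(s,a)$ grows without bound. The luck of its $n$th entry is $X_n=\sum_k c_{n,k}\varepsilon_k$, where $c_{n,k}$ is a power of $\gamma$ from the corresponding first visit to the end of that episode, and is zero elsewhere. Every first visit is recorded whatever happens next, so $c_{n,k}$ is $\gF_k$-measurable. Terms with different $k$ are therefore orthogonal, by conditioning at the later step. Moreover $c_{m,k}c_{n,k}=0$ for $m\ne n$. Hence the sums converge in $L^2$, with
\[
E[X_n^2]\le\sigma^2E\Big[\sum_kc_{n,k}^2\Big]\le\sigma^2C,\qquad E[X_mX_n]=0\quad(m\ne n),
\]
and Lemma~\ref{lem:slln} applies.
\end{proof}

\section{OPFF MDPs}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:mces} in an OPFF MDP. Then w.p.1, $Q_u(s,a)\to q^*(s,a)$ for every pair, and $\pi_u$ is optimal for all large $u$. In particular, if the optimal policy $\pi^*$ is unique, then $\pi_u\to\pi^*$.
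\end{theorem}

\begin{proof}
For large $u$ we have $\Delta_T\ge0$, so all losses are nonnegative. If no mistake follows a first visit $t$, its loss is zero. Indeed, $S_{t+1},\dots,S_T$ is then a path in the optimal graph, so these states are distinct. In a cut episode they would be $T-t\ge M\ge|\gS|$ nonterminal states, which is impossible. So $\Delta_T=0$ as well.

Fix a run in which all lists grow without bound and $W_u\to0$ for all pairs, as Lemma~\ref{lem:luck} permits. Finitely many entries do not affect the limiting behavior of a mean, so (\ref{eq:mean}) gives, for every pair,
\begin{itemize}
\item[(a)] $\limsup_u Q_u(s,a)\le q^*(s,a)$;
\item[(b)] $Q_u(s,a)\to q^*(s,a)$ if only finitely many episodes have a mistake after a visit to $(s,a)$.
\end{itemize}

Call a state $s$ \emph{bad} if $\pi_u(s)$ is a mistake for infinitely many $u$. Suppose there is a bad state. The optimal graph is finite and acyclic, so some bad state $s$ has no bad descendant. Let $a^*$ be optimal at $s$. In all late episodes the policy acts optimally at the descendants of $s$, so after $(s,a^*)$ the episode stays among them and makes no mistake. By (a) and (b), every mistake $a$ at $s$ satisfies
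\[
\limsup_uQ_u(s,a)\le q^*(s,a)<q^*(s,a^*)=\lim_uQ_u(s,a^*).
\]
The greedy action at $s$ is thus eventually optimal, a contradiction. So no state is bad. Then $\pi_u$ is eventually optimal, and (b) applies to every pair.
\end{proof}

In an SFF MDP all policies terminate and all visits are first visits. The case $M=\infty$ therefore contains Theorem 1 of \citet{wang} as stated. For finite $M$, the penalty $-u$ can be replaced by any constant that is at most $\min_sv^*(s)$, if one is known.

We turn to Algorithm 2 of \citet{wang}, which we call \emph{discarding MCES}. It starts from $Q\equiv-\infty$. An episode that reaches $\tilde s$ at a time $T<M$ is kept and processed as above. Any other episode is stopped at time $M$ and ignored. Whether a visit is recorded now depends on what follows it, and so Lemma~\ref{lem:luck} can fail. The same dependence invalidates the step in their proof which takes the mean of the kept returns under a policy to tend to that policy's value. The following remains true.

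\begin{theorem}\label{thm:discard}
Run discarding MCES in an OPFF MDP, with $M>|\gS|$. Up to a null set, the conclusion of Theorem~\ref{thm:main} holds exactly on the runs that discard finitely many episodes. It holds w.p.1 in each of the following cases:
\begin{itemize}
\item[(i)] the MDP is SFF;
\item[(ii)] the MDP is deterministic;
\item[(iii)] all policies terminate and $M\ge M_0$, for a constant $M_0$ depending only on the MDP.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:discard}, reuses the argument above. The two examples of Appendix~\ref{app:counter} show that neither condition in (iii) can be dropped.

\section{Finite-Horizon MDPs}

With a fixed horizon $H$, the rewards, transitions, estimates and policy may all depend on time. An exploring start is then a triple $(s,t,a)$ with $t<H$. We recover Corollary 1 of \citet{wang}.

\begin{corollary}
In any finite-horizon MDP, suppose each triple starts infinitely many episodes. Then w.p.1 the estimates $Q_u(s,t,a)$ tend to $q^*(s,t,a)$ and the policy is eventually optimal.
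\end{corollary}

\begin{proof}
Use the states $(s,t)$, and merge those with $t=H$ into $\tilde s$. Each transition increases $t$, so the MDP is SFF. Apply Theorem~\ref{thm:main} with $M=\infty$.
\end{proof}

\section{Conclusion}

Once the luck has averaged out, an MCES estimate can be wrong only by being too low, and only because of mistakes made later in its episodes. A persistent mistake therefore requires another one further along the optimal graph, and in a finite acyclic graph this cannot go on. The averaging step needs the decision to record a return to be made before that return is observed. Penalizing long episodes respects this requirement, and discarding them does not.

\appendix

\section{Proof of Lemma~\ref{lem:slln}}\label{app:slln}

\begin{proof}
This is the classical argument along squares. Let $K=\sup_nE[X_n^2]$, $Y_n=X_1+\dots+X_n$ and $B_m=\sum_{m^2<i<(m+1)^2}|X_i|$. Orthogonality gives $E[Y_{m^2}^2]\le Km^2$, and Cauchy--Schwarz gives $E[B_m^2]\le4Km^2$. So $\sum_m(Y_{m^2}^2+B_m^2)/m^4$ has finite expectation, and its terms tend to zero w.p.1. For $m^2\le n<(m+1)^2$ we have $|Y_n|/n\le(|Y_{m^2}|+B_m)/m^2$, which proves the claim.
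\end{proof}

\section{Proof of Theorem~\ref{thm:discard}}\label{app:discard}

\begin{proof}
Kept episodes have $\Delta_T=0$. Thus (\ref{eq:mean}) holds for nonempty lists, every loss is nonnegative, and a visit followed by no mistake has zero loss. An episode with no mistake after time $0$ ends at a time $T\le|\gS|<M$ and is kept. So if $\pi_u$ is eventually optimal, only finitely many episodes are discarded.

For the converse, define the luck by (\ref{eq:split}) in discarded episodes too, with $T=M$. The proof of Lemma~\ref{lem:luck} shows that, w.p.1, the mean luck over \emph{all} episodes visiting a pair tends to zero. If finitely many episodes are discarded, then all lists grow without bound and $W_u\to0$. The proof of Theorem~\ref{thm:main} then applies. This proves the equivalence. It also proves (i), where nothing is discarded.

For (ii) and (iii), let $\delta$ be the least positive value of $v^*(s)-q^*(s,a)$. If there is none, the MDP is SFF and we are done. Set $W_u=0$ for an empty list. It suffices to show that, w.p.1,
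\begin{equation}\label{eq:small}
\limsup_u|W_u(s,a)|\le\delta/3\quad\text{for every pair.}
\end{equation}
Indeed, suppose a run satisfying (\ref{eq:small}) has a bad state, and choose $s$ and $a^*$ as in the proof of Theorem~\ref{thm:main}. Late episodes starting from $(s,a^*)$ are kept, and all late entries in its list have zero loss. For each mistake $a$ at $s$ we get
\[
\limsup_uQ_u(s,a)\le q^*(s,a)+\delta/3<q^*(s,a^*)-\delta/3\le\liminf_uQ_u(s,a^*).
\]
The first inequality also holds if the list of $(s,a)$ stays empty, since then $Q_u(s,a)=-\infty$. This contradicts the choice of $s$. So no state is bad, and finitely many episodes are discarded.

In case (ii), every $\varepsilon_j$ is zero, and (\ref{eq:small}) follows.

In case (iii), consider an episode with no time limit, under a fixed policy and start. Let $V$ be the event that it visits $(s,a)$, and let $X$ be the luck of the first such visit. If $P(V)>0$, the calculation in Lemma~\ref{lem:luck} gives $E[X|V]=0$ and $E[X^2|V]<\infty$. By dominated convergence, for large $M$,
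\[
P(T<M\mid V)\ge1/2,\qquad \big|E[X\mid V,\,T<M]\big|\le\delta/3 .
\]
There are finitely many pairs, policies and starts, so one threshold $M_0$ serves for all of them.

Now run the algorithm with $M\ge M_0$. Each start from $(s,a)$ is kept with conditional probability at least $1/2$, so w.p.1 its list grows without bound. Let $X_n$ be the luck of the $n$th entry. Condition on the index of the episode that produced it, and on the history up to and including that episode's start. The episode then has the law of an unlimited one conditioned on $V\cap\{T<M\}$. Hence the conditional mean $\mu_n$ of $X_n$ satisfies $|\mu_n|\le\delta/3$, and the conditional second moments are uniformly bounded. The conditioning determines all earlier $X_m-\mu_m$, so the variables $X_n-\mu_n$ are orthogonal. Applying Lemma~\ref{lem:slln} to them gives (\ref{eq:small}).
\end{proof}

\section{Counterexamples}\label{app:counter}

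Both examples concern discarding MCES with $\gamma=1$ and actions $\go$ and $\wait$. In each, the rewards are deterministic, the unique optimal policy always plays $\go$, and the MDP is OPFF.

\subsection{Failure When All Policies Terminate}

Fix $M\ge3$ and let $\gS=\{x,\tilde s\}$. The action $\go$ pays $-2M$ and terminates. The action $\wait$ pays $-1$, terminates with probability $1/(4M)$, and otherwise stays at $x$. Always waiting has value $-4M$, and
\[
q^*(x,\go)=-2M,\qquad q^*(x,\wait)=-2M-\tfrac12 .
\]
Initialize $\pi(x)=\wait$. Start from $(x,\wait)$ until an episode is kept, which happens w.p.1, and draw the starts uniformly from then on. While $\pi(x)=\wait$, every kept return of $(x,\wait)$ exceeds $-M$, whereas $Q(x,\go)$ is $-\infty$ or $-2M$. So the policy never changes, and convergence to the optimum fails w.p.1.

\subsection{Failure for Every Time Limit}

Let $\gS=\{x,y,\tilde s\}$. At $x$, the action $\wait$ pays $-1$ and stays at $x$. The action $\go$ pays $0$ and moves to $y$ or $\tilde s$ with probability $1/2$ each. At $y$ both actions terminate, with $\go$ paying $4$ and $\wait$ paying $0$. Thus $q^*(x,\go)=2$ and $q^*(x,\wait)=1$.

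Take any $M\ge4$, initialize with the optimal policy, and draw the starts uniformly. With positive probability the first two episodes are
\[
x,\wait,x,\go,y,\go,\tilde s\qquad\text{and}\qquad x,\go,\tilde s .
\]
After them $Q(x,\wait)=3$ and the list of $(x,\go)$ is $(4,0)$, so $\pi(x)=\wait$. The policy at $y$ remains $\go$ forever.

While $\pi(x)=\wait$, episodes starting from $(x,\wait)$ loop and are discarded, and no other episode visits this pair. Its estimate therefore stays at $3$. The new returns of $(x,\go)$ are independent and equally likely to be $4$ or $0$. So the sum of $G-3$ over its list is a random walk from $-2$ with steps $+1$ and $-3$. With positive probability this walk never rises above its starting point. Otherwise, by the strong Markov property, it would w.p.1 set new maxima forever, contradicting its negative drift. On that event $Q(x,\go)<3$ from the second episode on, and the algorithm keeps a policy whose value at $x$ is $-\infty$.

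\end{document}
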